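# Lipschitz Constants and Uniform Convergence of Deep Convolutional Neural Networks with Critical Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the behavior of a deep convolutional neural network depends on the $\ell_p$ norm in which it is measured. For almost every filter mask and every non-affine Lipschitz continuous activation function, we determine the worst-case Lipschitz constant of the network of depth $n$ from $\ell_q$ to $\ell_p$, $1\le q\le p\le\infty$, up to a factor $n^{o(1)}$. Apart from an explicit exponential factor, the answer is independent of the activation function and is governed by one number $\kappa\in(0,1]$ computed from the mask. At the critical size of the mask, the Lipschitz constant in $\ell_p$ is bounded if $|1-2/p|<\kappa$ and equals $n^{(|1-2/p|-\kappa)/4+o(1)}$ otherwise, although the corresponding linear network is bounded for all $p$. As a consequence, $p=2/(1+\kappa)$ is the threshold for uniform convergence of centered ReLU networks under arbitrary biases.

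## 1 Introduction

Convolutional neural networks (CNNs) owe much of their power to depth. It is therefore a basic problem to understand the functions they define when the number of layers tends to infinity. Convergence in this limit was investigated for ReLU networks in [18, 19], for contractive activation functions in [10], and for Lipschitz continuous activation functions in [20].

Since the widths of a CNN increase, its convergence has to be measured in a sequence space. Let the activation function $\sigma$ have Lipschitz constant $L$ and satisfy $\sigma(0)=0$. Xu and Zhang [20, Theorem 7.7] proved that CNNs with convergent masks and biases converge uniformly in $\ell_p$ if the limit mask satisfies $L\sum_k|w_k|<1$. This condition is obtained by interpolation and is the same for all $p$. We ask whether the choice of $p$ ever matters.

Let $\hat w$ be the symbol of the mask and $\rho:=L\max|\hat w|$. Each layer has Lipschitz constant at most $\rho$ in $\ell_2$, and the widths grow linearly. Hence, if $\rho<1$, the influence of the input decays exponentially in every $\ell_p$. The question thus concerns the critical case $\rho=1$, which is the case produced by normalizing the spectral norm of a layer (see [14]).

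We show that $p$ does matter there, and we determine how. Let $\theta_0$ maximize $|\hat w|$, and put $\beta:=-(\log\hat w)''(\theta_0)$ and $\kappa:=\operatorname{Re}\beta/|\beta|$. For almost every mask and every non-affine $\sigma$, the supremum over biases and input dimensions of the $\ell_p$ Lipschitz constant at depth $n$ is
$$
\rho^n\,n^{\frac14\max\{|1-2/p|-\kappa,\,0\}+o(1)}. \tag{1.1}
$$
The exponent is the same for ReLU, for the hyperbolic tangent, and for a leaky ReLU arbitrarily close to the identity. Spectral normalization therefore controls the maximum norm uniformly in depth for some masks and not for others, and the number $\beta$ distinguishes the two cases.

The closest earlier results concern linear networks, that is, convolution powers. Thomée [15] characterized their boundedness in the maximum norm, and Gaussian bounds were established in [7, 9, 13]. For the masks considered here, the powers are bounded in every $\ell_p$. In fact, in the one-dimensional linear theory, stability for one $p\ne2$ implies stability for all $p$ [2], so the intermediate range in (1.1) has no counterpart there. For nonlinear networks, bounds by products of weight matrices and diagonal matrices are standard [6, 16]. To our knowledge, the growth order of these products for convolutions has not been determined before.

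The inequality $|1-2/p|\le\kappa$ is known as the condition for $L^p$ contractivity of the heat equation with complex coefficient $\beta$. See [17], where Gaussians appear as extremal functions, and the theory of $L^p$ dissipativity and $p$-ellipticity in [4, 5]. Failure of contractivity does not make that equation unbounded, however. Unbounded self-similar solutions for variable complex coefficients, in dimension at least two, were constructed in [11].

The difficulty in our problem is that the mask has both signs, while the slopes of $\sigma$ may vary arbitrarily from neuron to neuron. For the upper bounds we construct norms that are monotone in the moduli of the entries and still detect cancellation in the mask. We borrow exponential weights from Davies [8], an identity for entire functions of the kind used by Carlen [3], and the argument of Nash [12]. For the lower bounds we show that real slopes can rotate the phase of a wave packet with arbitrarily small loss. The device of rotating a vector by many nearby projections comes from quantum measurement theory [1].

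The paper has seven sections. Section 2 describes the setting and reduces the problem to products of matrices. Section 3 proves Gaussian bounds for these products, and section 4 bounds their $\ell_p$ norms. In section 5 we construct products of nearly extremal growth. Section 6 determines the Lipschitz constants, and section 7 applies the estimates to uniform convergence.

## 2 Convolutional Neural Networks and Gated Products

In this section we fix the setting and express the Lipschitz constants through linear operators.

Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz continuous with least Lipschitz constant $L>0$. Let $\mathbf w=[w_0,\dots,w_\tau]^\top$, $\tau\ge1$, be a real mask. Given an input dimension $s$ and biases $\mathbf b_n\in\mathbb R^{m_n}$, where $m_n:=s+n\tau$, the CNN is defined as in [20] by
$$
\mathcal N_0(\mathbf x):=\mathbf x,\qquad \mathcal N_n(\mathbf x):=\sigma(\mathcal N_{n-1}(\mathbf x)*\mathbf w+\mathbf b_n)\in\mathbb R^{m_n},\qquad \mathbf x\in\mathbb R^s. \tag{2.1}
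$$
Vectors are identified with sequences on $\mathbb Z$ by zero-padding. For $1\le q\le p\le\infty$ we put
$$
K_n(q,p):=\sup\frac{\|\mathcal N_n(\mathbf x)-\mathcal N_n(\mathbf y)\|_p}{\|\mathbf x-\mathbf y\|_q},
$$
where the supremum is over all $s$, all biases and all $\mathbf x\ne\mathbf y$.

We write $\hat u(\theta):=\sum_ju_je^{-ij\theta}$ and $\mathbb T:=\mathbb R/2\pi\mathbb Z$. The unit sequences are denoted by $\mathbf e_k$, and $p'$ is the exponent conjugate to $p$. Positive constants $c,C$ may change from line to line.

**Definition 2.1.** A nonzero mask is *regular* if there is $\theta_0\in[0,\pi]$ such that $|\hat w|$ attains its maximum on $\mathbb T$ only at $\pm\theta_0$, and
$$
\beta=\beta_1+i\beta_2:=-(\log\hat w)''(\theta_0)
$$
satisfies $\beta_1>0$. It is *generic* if, in addition, $\theta_0\in\{0,\pi\}$ or $\theta_0/\pi$ is irrational.

For a regular mask we define
$$
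\rho:=L\max|\hat w|,\qquad \kappa:=\frac{\beta_1}{|\beta|},\qquad p_-:=\frac2{1+\kappa},\qquad p_+:=\frac2{1-\kappa},
$$
with $p_+=\infty$ if $\kappa=1$, and
$$
\gamma(q,p):=\frac12\left(\max\Big\{\frac1p,\frac1{p_+}\Big\}-\min\Big\{\frac1q,\frac1{p_-}\Big\}\right).
$$
Note that $\gamma(q,p)=\gamma(p',q')$. If $\theta_0\in\{0,\pi\}$, then $\beta$ is real and $\kappa=1$.

**Lemma 2.2.** *Lebesgue almost every mask in $\mathbb R^{\tau+1}$ is generic.*

*Proof:* We have $|\hat w(\theta)|^2=c_0+2\sum_{k=1}^\tau c_k\cos k\theta$ with $c_k:=\sum_jw_jw_{j+k}$. The polynomial map $\mathbf w\mapsto(c_0,\dots,c_\tau)$ has an invertible Jacobian at $[1,0,\dots,0]^\top$, hence almost everywhere. Thus preimages of null sets are null.

Fix all $c_k$ with $k\neq1$, and write $|\hat w|^2=P(x)+2c_1x$, where $x=\cos\theta$ and $P$ is a polynomial. The maximum over $[-1,1]$ is convex in $c_1$. It is therefore differentiable outside a countable set, and where it is differentiable the maximizer is unique. Discard also the countably many $c_1$ for which $P'(x)+2c_1=0$ at a point with $x\in\cos(\pi\mathbb Q)$ or $P''(x)=0$. The maximizer is then either an endpoint with nonzero first derivative, or an interior point with nonzero second derivative and irrational $\theta_0/\pi$. In both cases $(|\hat w|^2)''(\theta_0)<0$, which means $\beta_1>0$. $\Box$

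From now on the mask is regular. Replacing $\mathbf w,\mathbf b_n,\sigma(t)$ by $\mathbf w/c,\mathbf b_n/c,\sigma(ct)$ changes neither the network nor $\rho$. In all proofs we may therefore assume that $\max|\hat w|=1$ and $L=\rho$. There are then real numbers $\omega,v$ such that, for small complex $\zeta$,
$$
\hat w(\theta_0+\zeta)=\exp\left(i\omega-iv\zeta-\tfrac12\beta\zeta^2+O(|\zeta|^3)\right). \tag{2.2}
$$
The same expansion holds at $-\theta_0$ with $(\omega,v,\beta)$ replaced by $(-\omega,v,\bar\beta)$.

Let $W$ be convolution with $\mathbf w$ on $\mathbb Z$. For $-1\le a<1$, let $\mathcal T_n(a)$ be the set of *gated products*
$$
T=D_nW\cdots D_2WD_1W,
$$
where the *gates* $D_k$ are diagonal matrices with entries in $[a,1]$. Put
$$
\Theta_n^a(q,p):=\sup\{\|T\|_{\ell_q\to\ell_p}:T\in\mathcal T_n(a)\},\qquad \Theta_n:=\Theta_n^{a}\ \text{ with } a=-1.
$$
The class $\mathcal T_n(a)$ is invariant under conjugation by translations. For the reflection $(J_lu)_j:=u_{l-j}$ we have
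$$
J_lT^\top J_l=W\tilde D_1W\tilde D_2\cdots W\tilde D_n,\qquad \tilde D_k:=J_lD_kJ_l. \tag{2.3}
$$
Since $\tilde D_n$ is a contraction in every $\ell_p$, it follows that
$$
\Theta_n^a(q,p)=\Theta_n^a(p',q'). \tag{2.4}
$$

**Lemma 2.3.** *We have $K_n(q,p)\le\rho^n\Theta_n(q,p)$. If $\sigma$ is not affine, there is $a\in(0,1)$ such that $K_n(q,p)\ge\rho^n\Theta_n^a(q,p)$ for all $n,q,p$.*

*Proof:* Difference quotients of $\sigma$ lie in $[-\rho,\rho]$. Hence $\mathcal N_n(\mathbf x)-\mathcal N_n(\mathbf y)=\rho^nT(\mathbf x-\mathbf y)$ for some $T\in\mathcal T_n(-1)$, which gives the first claim.

If $\sigma$ is not affine, the closure of the set of values of $\sigma'$ contains $\varsigma\rho$ and $\varsigma\rho a_0$ for some sign $\varsigma$ and some $a_0\in[-1,1)$. By choosing the biases successively, we may prescribe all arguments of $\sigma$ at the input $\mathbf 0$. Choose them among the points of differentiability, take the Jacobian at $\mathbf 0$, and pass to the limit. This gives
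$$
\rho^n\|T|_{\mathbb R^s}\|_{\ell_q\to\ell_p}\le K_n(q,p)
$$
whenever all gate entries belong to $\{a_0,1\}$. The left side involves finitely many entries and is convex in each, so the inequality holds for entries in $[a_0,1]$. The norm of a banded matrix is determined by finitely supported vectors. Translating and letting $s\to\infty$ thus proves the claim with $a:=\max\{a_0,1/2\}$. $\Box$

For comparison we record the linear case. We use the following special case of Thomée's theorem [15] (see also [9, Theorem 3.5]): if $\max|\hat w|=1$ is attained at finitely many points, each with an expansion (2.2) in which $\operatorname{Re}\beta>0$, then $\sup_n\|W^n\mathbf e_0\|_1<\infty$.

**Lemma 2.4.** *For $1\le q\le p\le\infty$ we have $\|W^n\|_{\ell_q\to\ell_p}\asymp n^{(1/p-1/q)/2}$.*

*Proof:* Let $u:=W^n\mathbf e_0$. Besides $\|u\|_1\le C$, we have $\|u\|_2^2\asymp n^{-1/2}$ and $\|u\|_\infty\le Cn^{-1/2}$, by (2.2), Parseval's identity and Fourier inversion. Interpolation and the inequality $\|u\|_2^2\le\|u\|_p\|u\|_{p'}$ give $\|u\|_p\asymp n^{(1/p-1)/2}$ for all $p$. The upper bound follows from Young's inequality, and the lower bound by applying $W^n$ to $u$. $\Box$

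## 3 Gaussian Bounds for Gated Products

The goal of this section is to estimate the entries of an arbitrary gated product. We use a weighted $\ell_2$ norm whose weight is a superposition of exponentials.

Put $A_1:=2|\beta|/\kappa$. For a constant $A_2\ge0$ and $(\theta,\lambda)\in\mathbb T\times\mathbb R$, define
$$
\Phi(\lambda):=2v\lambda+A_1\lambda^2+\frac{A_2\lambda^4}{1+\lambda^2},\qquad V(\theta,\lambda):=1-|\hat w(\theta+i\lambda)|^2e^{-\Phi(\lambda)}.
$$
In the local coordinates $z=(\theta\mp\theta_0,\lambda)^\top$, expansion (2.2) gives
$$
V=z^\top Q_\pm z+O(|z|^3),\qquad Q_\pm:=\begin{bmatrix}\beta_1&\mp\beta_2\\ \mp\beta_2&A_1-\beta_1\end{bmatrix}.
$$
These matrices have trace $A_1$ and determinant $|\beta|^2$. They are thus positive definite, and
$$
(\operatorname{tr}Q_\pm^{1/2})^2=A_1+2|\beta|=A_1(1+\kappa). \tag{3.1}
$$

For $A_2=0$, and hence for every $A_2\ge0$, the function $V$ is positive on a fixed strip $|\lambda|\le\lambda_0$ except at the points $(\pm\theta_0,0)$. Since $|\hat w(\theta+i\lambda)|\le Ce^{\tau|\lambda|}$, we can fix $A_2$ so large that $V\ge1/2$ outside this strip. With $d$ denoting the distance to $\{(\pm\theta_0,0)\}$, we then have
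$$
V\ge c\min\{1,d^2\},\qquad \Phi''\le2A_1+CV. \tag{3.2}
$$

For a finitely supported real sequence $u$ and $n\ge1$, set
$$
\mathcal E_n(u):=\iint|\hat u(\theta+i\lambda)|^2e^{-n\Phi(\lambda)}\,d\theta\,d\lambda=2\pi\sum_ju_j^2\int e^{2\lambda j-n\Phi(\lambda)}\,d\lambda. \tag{3.3}
$$
The second expression shows that gates do not increase $\mathcal E_n$. The first one lets us estimate the effect of $W$.

**Lemma 3.1.** *For all such $u$ and $n$,*
$$
\mathcal E_{n+1}(Wu)\le\Big(1-\frac{1+\kappa}{2n}+Cn^{-3/2}\Big)\mathcal E_n(u).
$$

*Proof:* Let $u\ne0$ and consider the probability density $\varrho:=|\hat u|^2e^{-n\Phi}/\mathcal E_n(u)$. Then $\mathcal E_{n+1}(Wu)=(1-\nu)\mathcal E_n(u)$, where $\nu:=\iint V\varrho$. We may assume that $\nu\le1/n$, since otherwise the claim holds.

Off the discrete zero set of $\hat u$, the function $\log\varrho+n\Phi$ is harmonic, so that $\Delta\varrho=|\nabla\varrho|^2/\varrho-n\Phi''\varrho$. The density is smooth and decays rapidly with its derivatives. Integrating and using (3.2), we obtain
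$$
\iint\frac{|\nabla\varrho|^2}{\varrho}=n\iint\Phi''\varrho\le2A_1n+C.
$$
Define a Lipschitz vector field by $X:=\max\{1-C_0|z|,0\}\,Q_\pm^{1/2}z$ near $(\pm\theta_0,0)$ and $X:=0$ elsewhere. For a large fixed $C_0$ we have $|X|^2\le V$. By (3.1) and (3.2), we also have $\operatorname{div}X\ge\sqrt{A_1(1+\kappa)}-C\sqrt V$ almost everywhere. Integration by parts and the Cauchy–Schwarz inequality yield
$$
\sqrt{A_1(1+\kappa)}-C\sqrt\nu\le\iint\varrho\operatorname{div}X=-\iint X\cdot\nabla\varrho\le\sqrt{\nu(2A_1n+C)}.
$$
As $\nu\le1/n$, this implies $\nu\ge(1+\kappa)/(2n)-Cn^{-3/2}$. $\Box$

**Theorem 3.2.** *There are constants $c,C>0$ such that for all $n\ge1$, $T\in\mathcal T_n(-1)$ and $j,k\in\mathbb Z$,*
$$
\sum_l|T_{lk}|^2e^{c(l-k-vn)^2/n}\le Cn^{-\kappa/2},\qquad |T_{jk}|\le Cn^{-\kappa/2}e^{-c(j-k-vn)^2/n}. \tag{3.4}
$$
*In particular,*
$$
\Theta_n(1,p)\le Cn^{(2/p-1-\kappa)/4},\qquad 1\le p\le2. \tag{3.5}
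$$

*Proof:* By translation we may take $k=0$. Iterating Lemma 3.1 gives $\mathcal E_n(T\mathbf e_0)\le Cn^{-(1+\kappa)/2}$. Since $\Phi(\lambda)\le2v\lambda+(A_1+A_2)\lambda^2$, the last integral in (3.3) is at least $cn^{-1/2}e^{c(j-vn)^2/n}$. This proves the first inequality, and Hölder's inequality gives (3.5).

By (2.3), the same weighted bound holds for the rows of $T$. For $n\ge2$, write $T$ as a product of gated products of lengths $n_1,n_2\ge n/3$. The second inequality in (3.4) follows from the Cauchy–Schwarz inequality and $(x_1+x_2)^2/n\le x_1^2/n_1+x_2^2/n_2$. The case $n=1$ is immediate. $\Box$

## 4 Upper Bounds in Sequence Spaces

We next prove that gated products are uniformly bounded on $\ell_p$ for $p_-<p<p_+$. To this end we construct an equivalent norm from local averages of $u_j^2$. In the two lemmas below we assume that $0<\theta_0<\pi$.

Fix a nonzero Schwartz function $K\ge0$ whose Fourier transform is supported in $[-1,1]$. For $0<\varepsilon\le1$, let
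$$
\phi(y):=\int\frac{K(t)\,dt}{1+(\varepsilon y-t)^2}.
$$
Then $\hat\phi$ is supported in $[-\varepsilon,\varepsilon]$, $\phi(y)\asymp(1+\varepsilon^2y^2)^{-1}$, and $|\phi'|\le\varepsilon\phi$. Consequently,
$$
\phi(y-k)\le C(1+|k|)^2\phi(y),\qquad|\phi(y-k)-\phi(y)|\le C\varepsilon(1+|k|)^3\phi(y). \tag{4.1}
$$
For rapidly decreasing complex sequences and $y\in\mathbb R$, put $(f,g)_y:=\sum_j\phi(y-j)f_j\bar g_j$ and $|f|_y^2:=(f,f)_y$. For a smooth function $b$ on $\mathbb T$, let $b[f]$ be the sequence with Fourier transform $b\hat f$.

Let $S$ be the right shift. With a smooth function $\mu(\theta,\eta)=\sum_{k,l}\mu_{kl}e^{-ik\theta+il\eta}$ on $\mathbb T^2$ we associate the form
$$
\mathcal B_\mu(f,g):=\sum_{k,l}\mu_{kl}(S^kf,S^lg)_y=\frac1{4\pi^2}\iint\mu(\theta,\eta)\hat f(\theta)\overline{\hat g(\eta)}\,\hat\phi(\theta-\eta)e^{i(\theta-\eta)y}\,d\theta\,d\eta. \tag{4.2}
$$
The equality follows from Poisson's formula, with $\theta-\eta$ taken in $(-\pi,\pi]$. Thus only the values of the symbol $\mu$ for $|\theta-\eta|\le\varepsilon$ matter, and differentiation in $y$ multiplies the symbol by $i(\theta-\eta)$.

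By the Fejér–Riesz theorem, there is a trigonometric polynomial $r$ with $|r|^2=1-|\hat w|^2$. Its only zeros on $\mathbb T$ are $\pm\theta_0$, and $|r'(\pm\theta_0)|^2=\beta_1$.

**Lemma 4.1.** *Fix $\mu$. The following hold for all small $\varepsilon$, with constants independent of $\varepsilon$, $y$ and the sequences.*

*(i) $|\mathcal B_\mu(f,g)|\le C|f|_y|g|_y$. If $\mu$ vanishes on the diagonal, then $C$ may be replaced by $C\varepsilon$.*

*(ii) If $\mu(\theta,\theta)>0$ for all $\theta$, then $\operatorname{Re}\mathcal B_\mu(f,f)\ge0$.*

*(iii) If $\mu$ and its gradient vanish at $\pm(\theta_0,\theta_0)$, then $|\mathcal B_\mu(f,f)|\le C\big(|r[f]|_y^2+\varepsilon|r[f]|_y|f|_y\big)$.*

*Proof:* By (4.1), $|S^kf|_y\le C(1+|k|)|f|_y$ and
$$
(S^kf,S^lg)_y=(S^{k-l}f,g)_{y-l}=(S^{k-l}f,g)_y+O\big(\varepsilon(1+|k|+|l|)^4\big)|f|_y|g|_y.
$$
The coefficients $\mu_{kl}$ decay rapidly. If $\mu$ vanishes on the diagonal, their sum over each line $k-l=\text{const}$ is zero. This proves (i).

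For (ii), write $\mu(\theta,\theta)=c+b(\theta)^2$ with $c>0$ and $b$ smooth and real. By (i), $\mathcal B_\mu(f,f)=c|f|_y^2+|b[f]|_y^2+O(\varepsilon)|f|_y^2$.

For (iii), it suffices by (i) to write, near the diagonal,
$$
\mu=r(\theta)\overline{r(\eta)}\,\mu_0+r(\theta)\mu_1+\overline{r(\eta)}\,\mu_2
$$
with smooth $\mu_0,\mu_1,\mu_2$, where $\mu_1,\mu_2$ vanish on the diagonal. By a partition of unity this is a local matter. Away from $\pm(\theta_0,\theta_0)$ we divide by $r(\theta)\overline{r(\eta)}$. Near these points, put $\xi:=\theta\mp\theta_0$ and $\tilde\xi:=\eta\mp\theta_0$. By Taylor's formula, $\mu$ is a combination of $\xi\tilde\xi$, $\xi(\xi-\tilde\xi)$ and $\tilde\xi(\xi-\tilde\xi)$ with smooth coefficients. This has the required form because the zeros of $r$ are simple. $\Box$

**Lemma 4.2.** *Let $p_-<p<2$. If $\varepsilon$ is small enough, then every finitely supported real sequence $u$ satisfies*
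$$
\int|Wu|_y^p\,dy\le\int|u|_y^p\,dy.
$$

*Proof:* The inequality $p>p_-$ is equivalent to $(1-p/2)(1+1/\kappa)<1$. Fix $\delta>0$ with
$$
(1-p/2)(1+\delta)^2(1+1/\kappa)<1. \tag{4.3}
$$
Let $u\ne0$, and put
$$
E(y):=|u|_y^2,\qquad E_+(y):=|Wu|_{y+v}^2,\qquad G(y):=|r[u]|_y^2.
$$
Then $E>0$, $|E'|\le\varepsilon E$ and $G\le CE$.

The symbol of $E-E_+-G$ is
$$
1-\hat w(\theta)\overline{\hat w(\eta)}e^{iv(\theta-\eta)}-r(\theta)\overline{r(\eta)}.
$$
It vanishes on the diagonal, so near the diagonal it equals $i(\theta-\eta)h(\theta,\eta)$ with $h$ smooth. With $F:=\mathcal B_h(u,u)$ we obtain
$$
E-E_+=G+F'. \tag{4.4}
$$
Here $|F|\le CE$, and $F$ is real because $F'$ is real and $F$ vanishes at infinity. By (2.2), the quadratic Taylor polynomial of the above symbol at $(\theta_0,\theta_0)$ is
$$
\tfrac12(\beta\xi^2+\bar\beta\tilde\xi^2)-\beta_1\xi\tilde\xi=\tfrac12(\xi-\tilde\xi)(\beta\xi-\bar\beta\tilde\xi).
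$$
Hence $h=-\frac i2(\beta\xi-\bar\beta\tilde\xi)$ up to terms of second order. At $-(\theta_0,\theta_0)$ the same holds with $\beta$ and $\bar\beta$ interchanged.

Choose a smooth $\chi:\mathbb T\to[0,1]$ that equals $1$ near $\theta_0$, is supported in $(0,\pi)$, and satisfies $\beta_1(\theta-\theta_0)^2\chi^2/|r|^2<1+\delta$. Set
$$
f:=\chi[u],\qquad g:=\big(i(\theta-\theta_0)\chi\big)[u],\qquad Z:=2(g,f)_y.
$$
Since $u$ is real, $\bar f$ and $\bar g$ are obtained from $u$ by the multipliers $\chi(-\theta)$ and $i(\theta+\theta_0)\chi(-\theta)$. Apply Lemma 4.1(ii) to $(1+\delta)E-|f|_y^2-|\bar f|_y^2$ as a form in $u$, and to $(1+\delta)G-\beta_1|g|_y^2-\beta_1|\bar g|_y^2$ as a form in $r[u]$. This gives $2|f|_y^2\le(1+\delta)E$ and $2\beta_1|g|_y^2\le(1+\delta)G$, and so
$$
\beta_1|Z|^2\le(1+\delta)^2EG. \tag{4.5}
$$

For any complex number $b$,
$$
2\operatorname{Re}(bZ)=b(g,f)_y+\bar b(f,g)_y+\bar b(\bar g,\bar f)_y+b(\bar f,\bar g)_y.
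$$
As a form in $u$, the right side has the symbol $i(b\xi-\bar b\tilde\xi)$ near $(\theta_0,\theta_0)$ and $i(\bar b\xi-b\tilde\xi)$ near $-(\theta_0,\theta_0)$. Taking $b=1$ and $b=\beta$, we infer from Lemma 4.1(iii) that
$$
|E'-2\operatorname{Re}Z|+|F+\operatorname{Re}(\beta Z)|\le C(G+\varepsilon\sqrt{EG}). \tag{4.6}
$$

At points where $G\le\varepsilon E$, the right side of (4.6) is at most $C\sqrt{\varepsilon EG}$. Since $2\operatorname{Re}Z\operatorname{Re}(\beta Z)\le(\beta_1+|\beta|)|Z|^2$, estimates (4.5) and (4.6) give
$$
-E'F\le\big((1+\delta)^2(1+1/\kappa)+C\sqrt\varepsilon\big)EG. \tag{4.7}
$$
At points where $G>\varepsilon E$, we use $|F|\le C\sqrt{EG}$, which follows from (4.5), (4.6) and $G\le CE$. It gives $|E'F|\le C\varepsilon E\sqrt{EG}\le C\sqrt\varepsilon\,EG$. Thus (4.7) holds everywhere.

Finally, concavity of $t^{p/2}$, identity (4.4) and integration by parts yield
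$$
\int\big(E^{p/2}-E_+^{p/2}\big)\ge\frac p2\int E^{p/2-1}(G+F')=\frac p2\int E^{p/2-2}\Big(EG+\big(1-\tfrac p2\big)E'F\Big).
$$
The integrals converge and the boundary terms vanish because $p>1$ and $E(y)=O(y^{-2})$. By (4.3) and (4.7), the last integrand is nonnegative once $\varepsilon$ is small, independently of $u$. $\Box$

We can now give the upper bounds for every regular mask.

**Theorem 4.3.** *We have $\sup_n\Theta_n(p,p)<\infty$ for $p_-<p<p_+$, and for all $p\in[1,\infty]$ if $\kappa=1$. Moreover,*
$$
\Theta_n(q,p)\le n^{\gamma(q,p)+o(1)},\qquad1\le q\le p\le\infty. \tag{4.8}
$$

*Proof:* If $\kappa=1$, boundedness follows from (3.5), (2.4) and interpolation. If $\kappa<1$, then $0<\theta_0<\pi$. Let $p_-<p<2$ and fix $\varepsilon$ as in Lemma 4.2. We have $|u|_y\ge c|u_j|$ for $y\in[j,j+1]$, and $|u|_y^p\le\sum_j\phi(y-j)^{p/2}|u_j|^p$. Thus $\int|u|_y^p\,dy\asymp\|u\|_p^p$. Neither $W$ nor a gate increases this integral, so $\Theta_n(p,p)\le C$. The case $p=2$ is clear, and (2.4) covers $2<p<p_+$.

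We prove (4.8) first for $p=2$ and $p_-<q\le2$. Let $\|u\|_q=1$, and let $u^{(k)}$ be the image of $u$ after $k$ layers of a gated product. Then $\|u^{(k)}\|_q\le C$. By the Hausdorff–Young and Hölder inequalities,
$$
\int_{|\theta\mp\theta_0|\le t}|\hat f|^2\le Ct^{2/q-1}\|f\|_q^2,\qquad f\in\ell_q,\quad1\le q\le2. \tag{4.9}
$$
For small $t$ we have $|\hat w|^2\le1-ct^2$ outside these intervals. Hence
$$
\|u^{(k+1)}\|_2^2\le(1-ct^2)\|u^{(k)}\|_2^2+Ct^{2/q+1},
$$
and so $\|u^{(n)}\|_2^2\le(1-ct^2)^n+Ct^{2/q-1}$. The choice $t=n^{-1/2}\log n$ gives (4.8). For $q\le p_-$ we use $\Theta_n(q,2)\le\Theta_n(\tilde q,2)$ and let $\tilde q$ decrease to $p_-$.

For $q\le2\le p$, split the product into two halves and use (2.4) together with $\gamma(q,2)+\gamma(2,p)=\gamma(q,p)$.

For $q\le p\le2$, put $R:=\lceil\sqrt n\log n\rceil$. By (3.4), deleting the entries $T_{jk}$ with $|j-k-vn|>R$ changes the norms in question by less than any power of $1/n$. Split the input into blocks of length $R$. Under the truncated matrix, their images have supports of length $O(R)$ with bounded overlap. Hölder's inequality on each block and $q\le p$ give
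$$
\Theta_n(q,p)\le CR^{1/p-1/2}n^{\gamma(q,2)+o(1)}=n^{\gamma(q,p)+o(1)}.
$$
The remaining case $2\le q\le p$ follows from (2.4). $\Box$

## 5 Gated Products of Nearly Extremal Growth

This section constructs the gates needed for the lower bounds. Throughout, $0<\theta_0<\pi$ and $a\in(0,1)$ are fixed. We pass to the envelopes of wave packets of frequency $\theta_0$, on which $W$ acts as a complex heat flow.

Regard $\mathcal H:=L^2(\mathbb R;\mathbb C)$ as a real Hilbert space. For $R>0$ and $n\ge0$, define an isometry $\Gamma_{R,n}$ from the real space $\ell_2(\mathbb Z)$ into $\mathcal H$ by
$$
\widehat{\Gamma_{R,n}u}(\xi):=\sqrt{2/R}\;e^{-in(\omega-v\xi/R)}\,\hat u(\theta_0+\xi/R)\,\mathbf 1_{(0,\pi)}(\theta_0+\xi/R).
$$
Let $\Pi_\Omega$ be the orthogonal projection onto the functions with Fourier support in $[-\Omega,\Omega]$. If $R$ is large in terms of $\Omega$, every $f=\Pi_\Omega f$ lies in the range of $\Gamma_{R,n}$, and
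$$
(\Gamma_{R,n}^*f)_j=\sqrt{2/R}\,\operatorname{Re}\big(e^{i\psi_j}f(y_j)\big),\qquad y_j:=\frac{j-vn}R,\quad\psi_j:=\theta_0j+\omega n. \tag{5.1}
$$
With $(U_\Lambda f)(y):=\Lambda^{1/2}f(\Lambda y)$, we also have $\Gamma_{\Lambda R,n}=U_\Lambda\Gamma_{R,n}$.

**Definition 5.1.** A bounded real-linear operator $A$ on $\mathcal H$ is *realizable in time* $t>0$ if for every $\delta>0$ there is $R_0$ with the following property. For all $R\ge R_0$ and $n\ge0$, there are $m\ge1$ and $T\in\mathcal T_m(a)$ such that
$$
|m/R^2-t|\le\delta,\qquad\|\Gamma_{R,n+m}T-A\Gamma_{R,n}\|\le\delta.
$$

Products of realizable operators are realizable, and their times add. A norm limit of realizable operators is realizable if the times have a positive limit.

Let $H_t$ be the Fourier multiplier $e^{-\beta t\xi^2/2}$. A *pattern* is a function
$$
d(y,\psi)=\sum_{|k|\le N}d_k(y)e^{2ik\psi}
$$
with values in $[a,1]$ and bounded Lipschitz coefficients. If $\theta_0/\pi$ is rational, we allow only $N=0$. For a pattern we put $M_df:=d_0f+d_1\bar f$.

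**Lemma 5.2.** *The operator $H_t$ is realizable in time $t$. For every pattern $d$, the operator $H_tM_dH_t$ is realizable in time $2t$.*

*Proof:* Let $m:=\lfloor tR^2\rfloor$. The operator $\Gamma_{R,n+m}W^m$ equals $\Gamma_{R,n}$ followed by the multiplier
$$
\big(\hat w(\theta_0+\xi/R)e^{-i\omega+iv\xi/R}\big)^m.
$$
By (2.2), this converges locally uniformly to $e^{-\beta t\xi^2/2}$. Its modulus is at most $e^{-c\xi^2}$ when $\theta_0+\xi/R\in(0,\pi)$. This proves the first claim.

Convolving $d$ in $y$ with a nonnegative band-limited approximate identity keeps its values in $[a,1]$ and changes it uniformly little. We may thus assume that the $d_k$ have compact Fourier support. Let $D$ be the gate with entries $d(y_j,\psi_j)$, and write $\Gamma=\Gamma_{R,n}$. For $f,g$ in the range of $\Pi_\Omega$, formula (5.1) gives
$$
\langle D\Gamma^*f,\Gamma^*g\rangle=\frac1R\operatorname{Re}\sum_jd(y_j,\psi_j)\Big(f(y_j)+e^{-2i\psi_j}\overline{f(y_j)}\Big)\overline{g(y_j)}.
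$$
This is the real part of a finite sum of terms $R^{-1}\sum_jh(y_j)e^{2ik\psi_j}$ with $|k|\le N+1$, where $h$ is integrable and has Fourier support in a fixed interval. For the nonzero $k$ that occur, $2k\theta_0\notin2\pi\mathbb Z$. By Poisson's formula, once $R$ is large in terms of $\Omega$ and $d$, such a term equals $\int h$ if $k=0$ and vanishes otherwise. Therefore
$$
\Pi_\Omega\Gamma D\Gamma^*\Pi_\Omega=\Pi_\Omega M_d\Pi_\Omega.
$$
Since $H_t$ commutes with $\Pi_\Omega$ and $\|H_t-\Pi_\Omega H_t\|\to0$ as $\Omega\to\infty$, we get $\|H_t(\Gamma D\Gamma^*-M_d)H_t\|\to0$ as $R\to\infty$, uniformly in $n$. Now take $T:=W^mDW^m$, with $D$ formed at time $n+m$, and use the first claim and $\Gamma^*\Gamma=I$. $\Box$

The next lemma shows that the modulus of an envelope can be reduced at will and that, in the irrational case, its phase can be changed without loss.

**Lemma 5.3.** *Let $\chi:\mathbb R\to[0,1]$ be Lipschitz continuous and vanish at infinity. Then $\chi H_t$ is compact and realizable in time $t$. If $\theta_0/\pi$ is irrational and $\varphi_0,\varphi_1$ are continuous real functions, the same is true of*
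$$
Af:=e^{i\varphi_1}\operatorname{Re}\big(e^{-i\varphi_0}\chi H_tf\big). \tag{5.2}
$$

*Proof:* Call an operator $B$ tight if $\|H_\delta B-B\|\to0$ as $\delta\to0$. Compact operators are tight, and so are operators bounded from $\mathcal H$ into the Sobolev space $H^1(\mathbb R)$. If $B$ is realizable and both $B$ and $M_dB$ are tight, then $M_dB=\lim_{\delta\to0}H_\delta M_dH_\delta B$ is realizable in the same time.

Let $0<\varepsilon<1$, and choose $l$ with $\varepsilon^{1/l}\ge a$. Starting from $H_t$, apply this observation $l$ times with the pattern $\max\{\chi,\varepsilon\}^{1/l}$, multiplication by which is bounded on $H^1(\mathbb R)$. Letting $\varepsilon\to0$ shows that $\chi H_t$ is realizable. It is compact because both $\chi$ and the multiplier of $H_t$ vanish at infinity.

Let $\mathcal M$ be the set of bounded operators $M$ such that $MB$ is realizable in time $t$ whenever $B$ is compact and realizable in time $t$. This set contains every $M_d$. It is closed under products and under strong limits of sequences.

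Suppose that $\theta_0/\pi$ is irrational. Let $F_N(x):=\sum_{|k|<N}(1-|k|/N)e^{ikx}$ be the Fejér kernel, so that $0\le F_N\le N$. For a real Lipschitz function $\varphi$, consider the pattern
$$
d(y,\psi):=1-\frac{1-a}NF_N(2\psi+2\varphi(y)+\pi).
$$
At each point $y$, the operator $M_d$ multiplies the lines $e^{i\varphi}\mathbb R$ and $ie^{i\varphi}\mathbb R$ by
$$
1-\frac{1-a}{N^2}\qquad\text{and}\qquad1-\frac{(1-a)(2N-1)}{N^2},
$$
respectively. Its power of order $\lceil N^{3/2}\rceil$ therefore tends to the projection $P_\varphi f:=e^{i\varphi}\operatorname{Re}(e^{-i\varphi}f)$ as $N\to\infty$. Thus $P_\varphi\in\mathcal M$, and pointwise approximation extends this to continuous $\varphi$.

Finally, apply in succession the projections associated with $\varphi_0+k(\varphi_1-\varphi_0)/N$, $k=0,\dots,N$. Their product is
$$
f\mapsto\cos^N\!\Big(\frac{\varphi_1-\varphi_0}N\Big)\,e^{i\varphi_1}\operatorname{Re}(e^{-i\varphi_0}f).
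$$
The cosine factor is bounded and tends pointwise to $1$. Hence the strong limit belongs to $\mathcal M$, and (5.2) is realizable. $\Box$

We now choose operators that widen an envelope while losing little of its norm.

**Lemma 5.4.** *There are $\Lambda>1$ and a compact realizable operator $A$ such that $U_\Lambda A$ has spectral radius greater than $\Lambda^{-\alpha}$*

*(i) for every $\alpha>\kappa/2$, if $\theta_0/\pi$ is irrational;*

*(ii) for some $\alpha<1/2$, if $\kappa<1$.*

*Proof:* (i) Let $z:=\sqrt\beta$ with $\operatorname{Re}z>0$, and let $g(y):=e^{-y^2/(2z)}$. Then
$$
H_tg(y)=(1+zt)^{-1/2}\exp\Big(-\frac{y^2}{2z(1+zt)}\Big).
$$
Thus $|H_tg(y)|=c_t|g(y/\Lambda_t)|$, where, as $t\to0$,
$$
\log c_t=-\frac{t\operatorname{Re}z}2+O(t^2),\qquad\log\Lambda_t=\frac{t|z|^2}{2\operatorname{Re}z}+O(t^2).
$$
The quotient of these logarithms tends to $-(\operatorname{Re}z)^2/|z|^2=-(1+\kappa)/2$. We can therefore fix $t$, and then $\Lambda\in(1,\Lambda_t)$, such that $c_t\Lambda^{1/2}>\Lambda^{-\alpha}$.

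In (5.2), take the decaying Gaussian $\chi(y):=|g(y/\Lambda)|/|g(y/\Lambda_t)|$. Let $\varphi_0$ and $\varphi_1$ be continuous arguments of $H_tg$ and $g(\cdot/\Lambda)$. Then $Ag=c_tg(\cdot/\Lambda)$, and so $U_\Lambda Ag=c_t\Lambda^{1/2}g$.

(ii) The kernel $k(y):=(2\pi\beta)^{-1/2}e^{-y^2/(2\beta)}$ of $H_1$ has integral $1$. Since $\beta$ is not real, $\operatorname{Re}k$ changes sign. Hence there is a compactly supported Lipschitz function $\chi$ with values in $[0,1]$ and $|\int\chi k|>1$. Put $A:=\chi H_1$. The operator $\Lambda^{1/2}U_\Lambda A$ has the same nonzero spectrum as $\Lambda^{1/2}\sqrt\chi H_1U_\Lambda\sqrt\chi$, whose kernel is
$$
\sqrt{\chi(y)}\,k(y-\tilde y/\Lambda)\sqrt{\chi(\tilde y)}.
$$
As $\Lambda\to\infty$, the latter operator converges in norm to a rank one operator with eigenvalue $\int\chi k$. Its spectral radius thus exceeds $1$ for large $\Lambda$, which proves (ii). $\Box$

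It remains to repeat the construction on all scales without accumulating errors.

**Lemma 5.5.** *Let $\alpha,\Lambda,A$ be as in Lemma 5.4. There are a finitely supported sequence $u^{(0)}$, gates $D_1,D_2,\dots$ with entries in $[a,1]$, and times $n_k\asymp\Lambda^{2k}$, $k\ge1$, such that $u=D_nW\cdots D_1Wu^{(0)}$ satisfies*
$$
\int_{|\theta-\theta_0|\le C/\sqrt n}|\hat u(\theta)|^2\,d\theta\ge cn^{-\alpha} \tag{5.3}
$$
*for $n=n_k$. Moreover, for every large $n$ there is $T\in\mathcal T_n(a)$ such that $u=T\mathbf e_0$ satisfies (5.3).*

*Proof:* Let $B:=U_\Lambda A$. Choose $\lambda>\Lambda^{-\alpha}$ below the spectral radius, such that the complexification of $B$ has no eigenvalue of modulus $\lambda$. Since $B$ is compact, there is an invariant splitting $\mathcal H=X\oplus Y$ with $0<\dim X<\infty$, together with $\delta>0$ and equivalent norms for which
$$
|Bx|\ge(\lambda+\delta)|x|,\qquad|By|\le(\lambda-\delta)|y|,\qquad x\in X,\ y\in Y.
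$$
Put $|x+y|:=\max\{|x|,|y|\}$.

Let $R_k:=\Lambda^kR_0$ with $R_0$ large. By realizability and $\Gamma_{\Lambda R,n}=U_\Lambda\Gamma_{R,n}$, we can choose gates and times with $n_0=0$ and $n_{k+1}-n_k\asymp R_k^2$ such that, for every $u^{(0)}$, the functions
$$
f_k=x_k+y_k:=\Gamma_{R_k,n_k}D_{n_k}W\cdots D_1Wu^{(0)}
$$
satisfy $|f_{k+1}-Bf_k|\le\delta|f_k|$. The open cone $|y|<|x|$ contains a band-limited function, which lies in the range of $\Gamma_{R_0,0}$ when $R_0$ is large. We can thus choose a finitely supported $u^{(0)}$ with $f_0$ in this cone.

If $|y_k|\le|x_k|$, then $|y_{k+1}|\le\lambda|x_k|\le|x_{k+1}|$. By induction, $|f_k|=|x_k|\ge\lambda^k|x_0|$ for all $k$. The projection $\pi_X$ onto $X$ has finite rank, so $\|\pi_X(I-\Pi_\Omega)\|\to0$ as $\Omega\to\infty$. For a fixed large $\Omega$ we therefore have $|x_k|\le C\|\Pi_\Omega f_k\|+\frac12|x_k|$. Hence $\|\Pi_\Omega f_k\|^2\ge c\lambda^{2k}\ge cn_k^{-\alpha}$, which is (5.3).

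For $n_k\le n<n_{k+1}$, follow the first $n_k$ layers by $W^{n-n_k}$. On the interval in (5.3) we have $|\hat w|^{n-n_k}\ge c$ for large $k$, so (5.3) persists with new constants. Finally, $u^{(0)}$ is a fixed finite combination of unit sequences. One of them satisfies (5.3) with a smaller $c$, and we translate it to $\mathbf e_0$. $\Box$

## 6 Lipschitz Constants of Deep Convolutional Neural Networks

We now combine the two kinds of estimates to obtain the main result.

**Theorem 6.1.** *Suppose that $\sigma$ is Lipschitz continuous and not affine, and that the mask is generic. Then*
$$
K_n(q,p)=\rho^n\,n^{\gamma(q,p)+o(1)},\qquad1\le q\le p\le\infty.
$$
*In particular, $K_n(p,p)$ is given by (1.1). Moreover, $K_n(p,p)\asymp\rho^n$ if $|1-2/p|<\kappa$.*

*Proof:* The upper bounds follow from Lemma 2.3 and Theorem 4.3. By Lemma 2.3, it remains to bound $\Theta_n^a(q,p)$ from below for a given $a\in(0,1)$.

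If $q\ge p_-$ and $p\le p_+$, then $\gamma(q,p)=(1/p-1/q)/2$, and Lemma 2.4 suffices because $W^n\in\mathcal T_n(a)$. This proves the last assertion and settles the case $\kappa=1$.

Now let $\kappa<1$, so that $\theta_0/\pi$ is irrational. Fix $\alpha>\kappa/2$ and take $u=T\mathbf e_0$ as in Lemma 5.5. By (4.9) and (5.3),
$$
\|u\|_p\ge cn^{(2/p-1)/4-\alpha/2},\qquad1\le p\le2. \tag{6.1}
$$
For $p>2$, estimates (3.5) and (5.3) give
$$
\|u\|_p\ge\|u\|_2^2/\|u\|_{p'}\ge cn^{(2/p-1+\kappa)/4-\alpha}.
$$
As $\alpha\to\kappa/2$, both exponents tend to $(2/p-1-\kappa)/4$. This equals $\gamma(q,p)$ when $q\le p_-$ and $p\le p_+$, and proves the lower bound in that range. The range $q\ge p_-$, $p\ge p_+$ follows from (2.4).

In the remaining range $q\le p_-$, $p\ge p_+$ we have $\gamma(q,p)=-\kappa/2$, and it suffices to treat $(q,p)=(1,\infty)$. Let $m:=\lfloor n/3\rfloor$, and take $T\in\mathcal T_m(a)$ and $u=T\mathbf e_0$ as in Lemma 5.5. By (2.3), for every $l$ the matrix
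$$
J_lT^\top J_l\,W^{n-2m}\,T
$$
belongs to $\mathcal T_n(a)$. Its $(l,0)$ entry is $g_l$, where $g:=u*W^{n-2m}u$. Lemma 2.4 and (3.5) give $\|g\|_1\le Cn^{(1-\kappa)/2}$. Since $\hat g=\hat w^{n-2m}\hat u^2$, the Cauchy–Schwarz inequality and (5.3) give $\|g\|_2^2\ge cn^{1/2-2\alpha}$. Consequently,
$$
\Theta_n^a(1,\infty)\ge\|g\|_\infty\ge\|g\|_2^2/\|g\|_1\ge cn^{\kappa/2-2\alpha}.
$$
Letting $\alpha\to\kappa/2$ completes the proof. $\Box$

For the maximum norm, boundedness can be decided without any arithmetic hypothesis.

**Theorem 6.2.** *Suppose that $\sigma$ is Lipschitz continuous and not affine, and that the mask is regular with $\rho=1$. If $\beta$ is real, then $\sup_nK_n(p,p)<\infty$ for all $p\in[1,\infty]$. Otherwise there is $\delta>0$ such that*
$$
cn^\delta\le K_n(\infty,\infty)\le Cn^{(1-\kappa)/4}.
$$

*Proof:* The upper bounds follow from Lemma 2.3, Theorem 4.3, (3.5) and (2.4). If $\beta$ is not real, take $\alpha<1/2$ from Lemma 5.4(ii). Lemma 5.5 and (4.9) give $\Theta_n^a(1,1)\ge cn^{1/4-\alpha/2}$. Now apply (2.4) and Lemma 2.3. $\Box$

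Both alternatives occur for masks with mixed signs. Take ReLU as the activation function.

For $\mathbf w=\frac1{22}[-1,8,8,8,-1]^\top$ we have $22|\hat w|=|10+16\cos\theta-4\cos^2\theta|$. The mask is regular with $\rho=1$ and $\theta_0=0$. The Lipschitz constants are bounded in every $\ell_p$, whereas the estimate $(L\sum_k|w_k|)^n$ gives $(13/11)^n$.

For $\mathbf w=\sqrt{2/99}\,[2,6,-1]^\top$ we have $\frac{99}2|\hat w|^2=45+12\cos\theta-8\cos^2\theta$. Here $\rho=1$ and $\cos\theta_0=3/4$. The mask is generic, since $2\cos\theta_0$ is not an algebraic integer. One computes $\beta=(7+9i\sqrt7)/99$ and $\kappa=\sqrt{7/88}$. The Lipschitz constants are bounded for $p$ strictly between $p_-\approx1.56$ and $p_+\approx2.79$. In the maximum norm they grow with exponent $(1-\kappa)/4\approx0.18$.

## 7 Uniform Convergence with Critical Masks

In this last section we return to uniform convergence. As in [20], the $n$-th layer of (2.1) may now have its own mask $\mathbf w^{(n)}\in\mathbb R^{\tau+1}$.

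**Theorem 7.1.** *Suppose that $\sigma$ is Lipschitz continuous, $\mathbf w$ is regular with $\rho=1$, and $\sum_n\|\mathbf w^{(n)}-\mathbf w\|_1<\infty$. Let $\mathbb D\subset\mathbb R^s$ be bounded and let $p>p_-$.*

*(i) For every sequence of biases, the centered networks $\mathcal N_n-\mathcal N_n(\mathbf 0)$ converge to zero in $\ell_p$, uniformly on $\mathbb D$. In particular, if $\mathcal N_n$ converges in $\ell_p$ at one input, it converges uniformly on $\mathbb D$.*

*(ii) If $\sigma(0)=0$ and $\sum_n\|\mathbf b_n\|_q<\infty$ for some $q\in(p_-,p_+)$ with $q\le p$, then $\mathcal N_n$ converges to zero in $\ell_p$, uniformly on $\mathbb D$.*

*Proof:* In (i), put $q:=\min\{p,2\}$ and $u^{(n)}:=\mathcal N_n(\mathbf x)-\mathcal N_n(\mathbf 0)$. In (ii), put $u^{(n)}:=\mathcal N_n(\mathbf x)$. In both cases there are gates with entries in $[-1,1]$ such that
$$
u^{(n)}=D_nWu^{(n-1)}+g^{(n)},\qquad\|g^{(n)}\|_q\le\varepsilon_n(1+\|u^{(n-1)}\|_q).
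$$
Here $g^{(n)}\in\mathbb R^{m_n}$, and the summable sequence $\varepsilon_n$ is independent of $\mathbf x$. Expanding the recursion, we infer from Theorem 4.3 and the discrete Gronwall inequality that $\|u^{(n)}\|_q\le C$ on $\mathbb D$. The same expansion then gives, with $\Theta_0:=1$,
$$
\sup_{\mathbf x\in\mathbb D}\|u^{(n)}\|_q\le C\,\Theta_n(1,q)+C\sum_{k=1}^n\varepsilon_k\min\{1,m_k\Theta_{n-k}(1,q)\}.
$$
Since $\gamma(1,q)<0$, the right side tends to zero by (4.8) and dominated convergence. It remains to note that $\|\cdot\|_p\le\|\cdot\|_q$. $\Box$

The threshold $p_-$ for the centered networks cannot be lowered. The next theorem applies, for instance, to ReLU and to every non-affine PReLU.

**Theorem 7.2.** *Suppose that $\sigma$ is Lipschitz continuous and not affine, and that it has constant slope $L$ or $-L$ on some interval. Let all layers have the same generic mask with $\rho=1$, and let $1\le p<p_-$. For every $s$ and every neighborhood $\mathbb D$ of $\mathbf 0$ in $\mathbb R^s$, there are biases with uniformly bounded entries and a point $\mathbf x\in\mathbb D$ such that*
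$$
\sup_n\|\mathcal N_n(\mathbf x)-\mathcal N_n(\mathbf 0)\|_p=\infty.
$$

*Proof:* In our normalization $L=1$. Let $\varsigma=\pm1$ be the slope on the given interval. Choose a point $t_0$ of differentiability with $\varsigma\sigma'(t_0)<1$, and choose $a\in(0,1)$ with $a>\varsigma\sigma'(t_0)$. For small $h\ne0$, the continuous function $t\mapsto\varsigma(\sigma(t+h)-\sigma(t))/h$ takes the value $1$ and a value below $a$ on a fixed compact interval $I$. Hence there is $h_0>0$ such that, whenever $|h|\le h_0$ and $d\in[a,1]$,
$$
\sigma(t+h)-\sigma(t)=\varsigma dh\quad\text{for some }t\in I. \tag{7.1}
$$

Since $p_->1$, we have $\kappa<1$, and $\theta_0/\pi$ is irrational. Choose $\alpha$ with $\kappa/2<\alpha<1/p-1/2$. By Lemmas 5.4(i) and 5.5 and by (4.9), there is one sequence of gates with entries in $[a,1]$ for which a finitely supported sequence has an unbounded orbit in $\ell_p$. By linearity and translation, we may assume that this sequence is $\mathbf e_1$.

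Take $\mathbf x:=h\mathbf e_1\in\mathbb D$ with $0<h\le h_0$, and put $u^{(n)}:=D_nW\cdots D_1W\mathbf x$. All entries of $Wu^{(n-1)}$ have modulus at most $h_0$, because $W$ and the gates are contractions on $\ell_2$. By (7.1), we can choose the biases successively so that the arguments of $\sigma$ at the input $\mathbf 0$ lie in $I$ and
$$
\mathcal N_n(\mathbf x)-\mathcal N_n(\mathbf 0)=\varsigma^nu^{(n)}\quad\text{for all }n.
$$
The entries of these biases are uniformly bounded because $I$ is compact. $\Box$

The lower bounds in this paper are worst-case statements, and the biases in Theorem 7.2 are not claimed to converge. We have not decided boundedness and convergence at the endpoints $p=p_\pm$ when $\kappa<1$. Nor have we determined the exact exponents on the null set of non-generic masks.
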